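# A SHORT PROOF OF THE ITERATION BOUND FOR LINEAR OPTIMIZATION BASED ON A KERNEL FUNCTION WITH TRIGONOMETRIC BARRIER TERM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Kheirfam and Moslemi on the primal-dual interior-point algorithm with kernel function $t^2-2t+1/\sin\frac{\pi t}{1+t}$. Started at a strictly feasible point within the proximity threshold, the large-update algorithm needs $O(n^{3/4}\log\frac n\varepsilon)$ iterations. The proof rests on one two-sided estimate of the second derivative of the kernel and treats each inner iteration as a perturbed gradient step. It uses no exponential convexity, third derivative or inverse function. It covers the original step size and explicit bound, and also allows steps almost ten times longer.

**Keywords:** Kernel function, Interior-point algorithm, Linear optimization, Large-update method, Iteration bound.

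**MSC:** 90C05, 90C51.

## 1. INTRODUCTION

We study the linear optimization (LO) problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\}\tag{P}$$

together with its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

The data are $b\in\mathbb R^m$, $c\in\mathbb R^n$ and a matrix $A\in\mathbb R^{m\times n}$ of full row rank. Polynomial-time interior-point methods (IPMs) for this pair go back to Karmarkar [8]. A path-following IPM repeatedly multiplies a barrier parameter by $1-\theta$, and one speaks of large updates when $\theta$ does not depend on $n$. For the logarithmic barrier, the classical large-update bound is $O(n\log\frac n\varepsilon)$ [12].

In 2002, Peng, Roos and Terlaky [11] improved this bound by means of self-regular kernel functions. Such a kernel $\psi$ satisfies two conditions: a two-sided power bound on $\psi''$, and exponential convexity, that is, convexity of $\xi\mapsto\psi(e^\xi)$. Bai, El Ghami and Roos [3] then gave a simpler analysis, based on differential inequalities for $\psi$ and on inverses of restrictions of $\psi$ and $\psi'$. A simplified analysis for another family appears in [2]. El Ghami et al. [7] introduced a trigonometric barrier term in 2012, and further such kernels have been studied since; see [4] and its references.

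In 2015, Kheirfam and Moslemi [9] obtained the large-update bound $O(n^{3/4}\log\frac n\varepsilon)$ for

$$\psi(t)=t^2-2t+\frac1{\sin\frac{\pi t}{1+t}},\qquad t>0.\tag{1}$$

Their proof follows the scheme of [3], which is the simplest earlier route to the theorem known to us. They verify four differential inequalities involving derivatives up to order three, each in two cases and with the help of auxiliary trigonometric estimates. They then apply seven results of [3] and estimate two inverse functions.

Here we prove their theorem, under the same assumption on the starting point, from two observations. First, the series of the cosecant shows at once that $\psi''(t)-2$ lies between two constant multiples of $t^{-3}$. Second, in scaled variables an inner iteration is a gradient step plus the gap between an arithmetic and a geometric mean. This gap is so small that Taylor's formula applies directly, which removes the need for exponential convexity. Beyond elementary calculus and linear algebra, the only result used without proof is Euler's partial fraction expansion of the cosecant.

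Several ideas are borrowed. Our estimate of $\psi''$ has the form of the first self-regularity condition of [11]. Integrating such an estimate, and the final counting argument, are standard in [3, 11]. The equality of the norms of the sum and difference of the scaled directions is familiar from full-step methods such as Darvay's [6]. Viewing an IPM step as an approximate gradient step on a potential is central to the robust short-step methods of Cohen, Lee and Song [5]; see also [10]. Our contribution is the series argument for (1) and its combination with these ideas into a direct proof.

Section 2 describes the algorithm. Section 3 contains the estimates for the kernel function. Section 4 bounds the decrease in one step and counts the iterations, and Section 5 concludes.

## 2. THE PRIMAL-DUAL ALGORITHM

Products, quotients and square roots of vectors are taken componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. A triple $(x,y,s)$ is *strictly feasible* if $Ax=b$, $A^Ty+s=c$ and $x,s>0$. For such a triple and $\mu>0$, put

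$$v=\sqrt{\frac{xs}\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad g=\nabla\Psi(v),\qquad \delta=\frac12\|g\|.$$

The value $\Psi(v)$ measures the distance to the $\mu$-center, which is characterized by $v=e$. The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu vg.\tag{2}$$

This system has a unique solution because $A\,\mathrm{diag}(x/s)A^T$ is positive definite. The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=-g$ and $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. Consequently,

$$\|d_x-d_s\|=\|g\|=2\delta,\qquad \|d_x\|\le2\delta,\qquad\|d_s\|\le2\delta.\tag{3}$$

**Algorithm 1: Primal-Dual Algorithm for LO** [9]

```
Input: ε > 0, 0 < θ < 1, τ ≥ 1, and a strictly feasible (x, y, s)
       with Ψ(v) ≤ τ for μ = 1.
μ := 1
while nμ > ε do                                  (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                            (inner iteration)
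        solve (2) and choose a step size α
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
    end
end
```

The vector $v$ always refers to the current $x$, $s$ and $\mu$. The *default step size* is

$$\tilde\alpha=\frac1{C\delta^{3/2}},\tag{4}$$

where $C\ge60$ is a constant. The choice in [9] is $C=16+24\sqrt6\,\pi^2\approx596$.

## 3. THE KERNEL FUNCTION

The formula (1) enters the analysis only through the following lemma.

**Lemma 1.** *We have $\psi(1)=\psi'(1)=0$ and*

$$2+\frac4{9t^3}\le\psi''(t)\le2+\frac4{3t^3},\qquad t>0.\tag{5}$$

**Proof.** Clearly $\psi(t)\ge(t-1)^2$ and $\psi(1)=0$. Thus $1$ is a minimizer, and $\psi'(1)=0$.

For $0<z<1$, Euler's expansion [1, formula 4.3.93] is the first equality in

$$\frac\pi{\sin\pi z}=\frac1z+2z\sum_{j\ge1}\frac{(-1)^{j-1}}{j^2-z^2}=\frac1z+2\sum_{k\ge1}\eta_kz^{2k-1},\qquad \eta_k=1-\frac1{2^{2k}}+\frac1{3^{2k}}-\cdots.$$

The second equality follows by expanding each fraction in a geometric series; the double series converges absolutely. The series for $\eta_k$ alternates with decreasing terms, so $\frac34\le\eta_k\le1$.

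Take $z=1/(1+t)$, for which $\sin\pi z=\sin\frac{\pi t}{1+t}$, and write $f_k(t)=2(1+t)^{1-2k}$. Then

$$\psi(t)=t^2-2t+\frac{1+t}\pi+\frac1\pi\sum_{k\ge1}\eta_kf_k(t),\qquad \sum_{k\ge1}f_k(t)=\frac1t+\frac1{t+2}.$$

Both sums are power series in $z\in(0,1)$, so they may be differentiated termwise. Every $f_k''$ is positive, and $\sum_kf_k''(t)=2t^{-3}+2(t+2)^{-3}$ lies between $2t^{-3}$ and $4t^{-3}$. Hence

$$\frac34\cdot\frac2{t^3}\le\pi\bigl(\psi''(t)-2\bigr)\le\frac4{t^3}.$$

Since $3<\pi<\frac{27}8$, this gives (5). ∎

In particular, $\psi$ is convex and decreases on $(0,1]$. Integrating (5) gives the other properties we need.

**Lemma 2.** *The kernel function satisfies*

$$(t-1)^2\le\psi(t)\le\tfrac14\psi'(t)^2,\qquad t>0,\tag{6}$$

$$\psi(t)\le2(t-1)^2,\qquad t\ge1,\tag{7}$$

$$-\psi'(t)\ge\frac2{9t^2},\qquad 0<t\le\tfrac13.\tag{8}$$

**Proof.** By (5), $\psi''\ge2$ everywhere and $\psi''\le4$ on $[1,\infty)$. Taylor's formula at $1$ gives (7) and the first inequality in (6). Taylor's formula at $t$ gives the second:

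$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+(1-t)^2\ge\psi(t)-\tfrac14\psi'(t)^2.$$

Finally, for $0<t\le\frac13$,

$$-\psi'(t)=\int_t^1\psi''(\xi)\,d\xi\ge2(1-t)+\frac29\Bigl(\frac1{t^2}-1\Bigr)\ge\frac2{9t^2}.\qquad∎$$

An update of $\mu$ replaces $v$ by $\beta v$, where $\beta=1/\sqrt{1-\theta}$. The next lemma bounds its effect on $\Psi$.

**Lemma 3.** *If $\Psi(v)\le\tau$, then*

$$\Psi(\beta v)\le L:=\frac{2n}{1-\theta}\Bigl(\theta+\sqrt{\frac\tau n}\Bigr)^2.\tag{9}$$

**Proof.** We claim that, for every $t>0$,

$$\sqrt{\psi(\beta t)}\le\sqrt2\,\beta\bigl(\sqrt{\psi(t)}+\theta\bigr).$$

If $\beta t\le1$, this holds because $\psi(\beta t)\le\psi(t)$. Otherwise (7) gives

$$\sqrt{\psi(\beta t)}\le\sqrt2\,\beta\bigl(t-\sqrt{1-\theta}\bigr)\le\sqrt2\,\beta\,(t-1+\theta),$$

and $t-1\le\sqrt{\psi(t)}$ by (6). Applying the claim to each $v_i$ and using the triangle inequality in $\mathbb R^n$, we obtain $\sqrt{\Psi(\beta v)}\le\sqrt2\,\beta(\sqrt\tau+\theta\sqrt n)=\sqrt L$. ∎

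## 4. ANALYSIS OF THE ALGORITHM

### 4.1. Decrease of $\Psi(v)$ in an inner iteration

Let $(x_+,y_+,s_+)$ be the result of a step of size $\alpha$, and let $v_+=\sqrt{x_+s_+/\mu}$. We show that $v_+$ is close to the gradient step $v-\frac\alpha2g$, and deduce that $\Psi$ decreases.

**Lemma 4.** *Let $(x,y,s)$ be strictly feasible, $\delta\ge1$ and $0<\alpha\le1/(60\delta^{3/2})$. Then $(x_+,y_+,s_+)$ is strictly feasible and*

$$\Psi(v_+)\le\Psi(v)-\alpha\delta^2.$$

**Proof.** Every $v_i$ is at least $1/(3\sqrt\delta)$, since otherwise (8) would give $|g_i|>2\delta=\|g\|$. Put $p=v+\alpha d_x$ and $q=v+\alpha d_s$. By (3),

$$\min\{p_i,q_i\}\ge v_i-2\alpha\delta\ge\frac1{3\sqrt\delta}-\frac1{30\sqrt\delta}\ge\lambda:=\frac1{4\sqrt\delta}.$$

Thus $x_+=xp/v$ and $s_+=sq/v$ are positive. The equality constraints are preserved by (2), so the new point is strictly feasible.

The geometric mean of $p$ and $q$ is $v_+$, and their arithmetic mean is $v-\frac\alpha2g$. Therefore

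$$v_+=v-\frac\alpha2g-r,\qquad\text{where}\quad 0\le r_i=\frac{(p_i-q_i)^2}{2(\sqrt{p_i}+\sqrt{q_i})^2}\le\frac{(p_i-q_i)^2}{8\lambda}.$$

By (3), $\|p-q\|=2\alpha\delta$, and so

$$\|r\|\le\sum_{i=1}^nr_i\le2\alpha^2\delta^{5/2}\le\frac{\alpha\delta}{30},\qquad\|v_+-v\|\le\frac{31}{30}\,\alpha\delta.$$

On the segment from $v$ to $v_+$ all coordinates are at least $\lambda$. For $t\ge\lambda$, (5) gives $\psi''(t)\le2+\frac{256}3\delta^{3/2}\le90\,\delta^{3/2}$. Taylor's formula now yields

$$\begin{aligned}\Psi(v_+)-\Psi(v)&\le-\frac\alpha2\|g\|^2+\|g\|\,\|r\|+45\,\delta^{3/2}\|v_+-v\|^2\\&\le\alpha\delta^2\Bigl(-2+\frac1{15}+\frac34\Bigl(\frac{31}{30}\Bigr)^2\Bigr)\le-\alpha\delta^2.\qquad∎\end{aligned}$$

### 4.2. Iteration Bound

**Theorem 5.** *Let $0<\theta<1$, $\tau\ge1$, $0<\varepsilon<n$ and $C\ge60$. Suppose that Algorithm 1 starts at a strictly feasible point with $\Psi(v)\le\tau$ for $\mu=1$. Suppose also that each step size is either the default (4), or any other that keeps $x,s>0$ and decreases $\Psi$ at least as much. Then the algorithm stops after at most*

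$$\frac{4C}3\left(\frac{2n}{1-\theta}\Bigl(\theta+\sqrt{\frac\tau n}\Bigr)^2\right)^{3/4}\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil\tag{10}$$

*inner iterations in total, at a strictly feasible point with $x^Ts\le(1+\sqrt{\tau/n})^2\,\varepsilon$.*

**Proof.** Fix an outer iteration. Let $\Psi_0$ be the value of $\Psi$ just after the update of $\mu$, and $\Psi_k$ its value $k$ inner iterations later. Lemma 3 gives $\Psi_0\le L$.

As long as $\Psi_k>\tau$, summing (6) over the coordinates gives $\delta^2\ge\Psi_k>1$. Lemma 4 then shows that the next iterate is strictly feasible and that

$$\Psi_{k+1}\le\Psi_k-\frac{\sqrt\delta}C\le\Psi_k-\frac{\Psi_k^{1/4}}C.$$

By concavity of $u\mapsto u^{3/4}$,

$$\Psi_{k+1}^{3/4}\le\Psi_k^{3/4}+\frac34\Psi_k^{-1/4}(\Psi_{k+1}-\Psi_k)\le\Psi_k^{3/4}-\frac3{4C}.$$

Since $\Psi\ge0$, the outer iteration contains at most $\frac{4C}3L^{3/4}$ inner iterations. After $j$ outer iterations we have $n\mu=n(1-\theta)^j\le n\exp(-\theta j)$, so there are at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ of them. This proves (10).

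At termination, $n\mu\le\varepsilon$, and $\|v-e\|^2\le\Psi(v)\le\tau$ by (6). Hence

$$x^Ts=\mu\|v\|^2\le\frac\varepsilon n(\sqrt n+\sqrt\tau)^2.\qquad∎$$

We now recover the result of [9] in the form given there.

**Corollary 6.** *Under the assumptions of Theorem 5, let $C=16+24\sqrt6\,\pi^2$ and $\varepsilon\le n/2$. Then the total number of inner iterations is at most*

$$\frac{4(32+48\sqrt6\,\pi^2)}{3\theta}\left(\frac{2n}{1-\theta}\Bigl(\theta+\sqrt{\frac\tau n}\Bigr)^2\right)^{3/4}\log\frac n\varepsilon.\tag{11}$$

*For fixed $\theta\in(0,1)$ and $\tau=O(n)$, this is $O(n^{3/4}\log\frac n\varepsilon)$.*

**Proof.** Use $\lceil u\rceil\le2u$ in (10), with $u=\frac1\theta\log\frac n\varepsilon\ge\log2>\frac12$. ∎

The condition $\varepsilon\le n/2$ serves only to remove the rounding, which [9] leaves implicit. Some such condition is necessary: as $\varepsilon$ increases to $n$, the expression (11) tends to zero, although one full outer iteration is still performed. Theorem 5 covers every $0<\varepsilon<n$, and for $\varepsilon\ge n$ the algorithm performs no iteration.

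## 5. CONCLUSION

The iteration bound of Kheirfam and Moslemi follows from the estimate (5), the triangle inequality and Taylor's formula. For their step size, the bound on the inner iterations per outer iteration is half of that in [9]. The choice $C=60$ lowers it by a further factor of almost ten, while the order in $n$ stays the same. Nothing after Lemma 1 uses the formula for $\psi$. Theorem 5 therefore holds for every twice continuously differentiable kernel that satisfies $\psi(1)=\psi'(1)=0$ and (5).
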